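\documentclass[12pt]{amsart}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newcommand{\E}{\mathbb{E}}

\title[Monotonicity of Entropy Rates]{Monotonicity of the Entropy Rate of Large Moran Populations under Frequency-Independent Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask whether stronger frequency-independent selection always lowers the entropy rate of the $n$-type Moran process with uniform mutation. For mutation probabilities in $(0,(n-1)/n]$, we show that widening the ratios of consecutive fitnesses, or lowering the mutation probability, raises the entropy rate by at most an error that depends only on $n$ and the population size $N$, and that vanishes as $N\to\infty$. For two types the error is positive for all large $N$. In the diffusion limit the monotonicity is strict. The underlying result is that, with symmetric mutation and any number of types, a steeper landscape makes Wright's stationary distribution stochastically larger in the majorization order, and so lowers every Schur-concave index of diversity. The proof constructs a coalescent in which the strength of selection plays the role of time.
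\end{abstract}

\maketitle

\section{Introduction}

Mutation supplies variation to a population, drift removes it, and selection with constant fitnesses is expected to remove more. Harper proposed the entropy rate of the Moran process as a measure of the resulting balance \cite{harper13, harper14}. He bounded it for any number of types, studied its dependence on mutation for the neutral landscape, and reported that for two types it decreases with the strength of selection. We ask whether this last behavior holds for every frequency-independent landscape on any number of types.

The answer is not evident. When mutation is biased, directional selection can increase heterozygosity \cite{mcvean, vogl}. When it is unbiased and there are three or more types, suppressing a poor type makes room for several good ones, and strong selection need not lead to fixation. Moreover, the process is generally not reversible, and no closed form for its stationary distribution is known.

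The closest results that we know compare a selected population with a neutral one. Kaj, Mugal, and M\"uller \cite{kaj} bound many measures of variation in this way, in a model where at most two alleles segregate at a time. Genealogical distances in two-type models are compared with neutral ones in \cite{dgp} for weak selection and in \cite{grieshammer} for arbitrary selection. Simulations in \cite{grieshammer} indicate that those distances are not monotone in the strength of selection. Here we allow any number of coexisting types and compare any two strengths of selection.

In particular, for uniform mutation with probability at most $(n-1)/n$, we show that the entropy rate decreases in each ratio of consecutive fitnesses and increases in the mutation probability, up to an error that vanishes uniformly as the population grows (Theorem \ref{thm_uniform}). The error cannot be omitted (Proposition \ref{prop_counter}). In the diffusion limit both dependences are strict (Theorem \ref{thm_strict}).

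These statements come from two exact comparisons. First, under Wright's distribution with symmetric mutation, two populations can be coupled so that, for every $j$, the $j$ most common types occupy at least as much of the more strongly selected population (Theorem \ref{thm_major}). Second, in a reversible Moran model, the families descended from individual mutations can be coupled so that they only merge as selection increases (Theorem \ref{thm_coal}).

The merger rates that we use have the form $uf(v)+vf(u)$. Such rates are known to preserve product-form distributions, by work of Lushnikov \cite{lushnikov}, Buffet and Pul\'e \cite{buffet}, and Granovsky and Kryvoshaev \cite{granovsky}. Those authors prescribe the rates and find the distributions. We prescribe the distributions, and the work lies in proving that the rates are nonnegative. Without selection, the merging of families as mutation decreases is a classical consequence of Kingman's coalescent; see \cite[Section 7]{berestycki}.

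\section{Preliminaries}

\subsection{Frequency-Independent Selection with Mutation}

Fix $n\geq2$. A population state is a vector $a$ of $n$ nonnegative integers with sum $|a|=N$, and $x=a/N$. A landscape is a vector $w$ of positive fitnesses, with incentive $\varphi_i(x)=w_ix_i$. For the Fermi incentive with constant payoffs $f_i$ and strength of selection $\beta\geq0$, we have $w_i=e^{\beta f_i}$.

An offspring mutates with probability $\mu$ to a uniformly chosen other type. Throughout, $0<\mu\leq(n-1)/n$. Put $\eta=\mu/(n-1)$ and $\epsilon=n\eta\leq1$. The process of \cite{harper14} adds an individual of type $j$ with probability
\begin{equation}\label{birth}
p_j(x)=(1-\epsilon)q_j(x)+\eta,\qquad q_j(x)=\frac{w_jx_j}{w\cdot x},
\end{equation}
and independently removes one of type $k$ with probability $x_k$. The new state is $a+e_j-e_k$.

We call $w'$ \emph{steeper} than $w$ if the types can be numbered so that
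\[ w'_i/w'_{i+1}\geq w_i/w_{i+1}\geq1\qquad(1\leq i<n). \]
Increasing $\beta$ makes a landscape steeper. We always number the types in order of decreasing fitness.

We write $x'\succ x$, and say that $x'$ majorizes $x$, if $x$ is a convex combination of permutations of $x'$. Equivalently, the totals agree and for each $j$ the $j$ largest entries of $x'$ sum to at least those of $x$. A function is Schur-convex if it is nondecreasing in this order. Symmetric convex functions are examples \cite{marshall}.

\subsection{Stationary Distributions}

For $\alpha>0$ let $\rho(b)=(\alpha)_b/b!$, where $(\alpha)_b$ is the rising factorial. Define
\[ W(a)=\prod_i\rho(a_i)w_i^{a_i},\qquad \pi_{\alpha,w}(a)=W(a)/Z_N\quad(|a|=N), \]
where $Z_N$ normalizes. This is the reversible distribution of the continuous-time Moran model with selection at death, in which $a\to a+e_j-e_k$ at rate $(a_j+\alpha)a_k/w_k$; compare \cite{braha}. Since $b\rho(b)=\alpha\sum_{c<b}\rho(c)$, we have
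\begin{equation}\label{sizebias}
a_iW(a)=\alpha\sum_{v=1}^{a_i}w_i^vW(a-ve_i).
\end{equation}

For $\sigma\in\mathbb{R}^n$, Wright's distribution $\nu_{\alpha,\sigma}$ has density proportional to $e^{\sigma\cdot x}\prod_ix_i^{\alpha-1}$ on the simplex. We call $\sigma'$ steeper than $\sigma$ if $e^{\sigma'}$ is steeper than $e^\sigma$. When $w=e^{\sigma/N}$, the distribution $\pi_{\alpha,w}$ is a Dirichlet-multinomial reweighted by $e^{\sigma\cdot x}$, so the law of $x$ converges to $\nu_{\alpha,\sigma}$.

We use one standard fact about diffusions \cite[Chapters 4, 8, 10]{ek}, \cite{shiga}. Let $\alpha>0$, let $U$ be a polynomial of degree at most two in $y_1,\dots,y_\ell$, and put
\begin{equation}\label{generator}
\mathcal{L}=\sum_{i,j}y_i(\delta_{ij}-y_j)\partial_i\partial_j+\sum_i\big[\alpha(1-\ell y_i)+y_i(\partial_iU-y\cdot\nabla U)\big]\partial_i.
\end{equation}
The only probability measure on the simplex under which $\mathcal{L}g$ has mean zero for every polynomial $g$ has density proportional to $e^{U}\prod_iy_i^{\alpha-1}$.

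\subsection{Families}

Given positive weights $k_1,\dots,k_N$, let $Z_M$ be the coefficient of $z^M$ in $\exp(\sum_vk_vz^v/v)$. Define a distribution on the partitions $\Pi$ of $\{1,\dots,N\}$ by
\[ P_k(\Pi)=\frac{1}{N!\,Z_N}\prod_{B\in\Pi}(|B|-1)!\,k_{|B|}. \]
We call the blocks families. Constant weights give the Ewens distribution. Related sampling formulas with selection appear in \cite{huillet}.

Take $k_v=\alpha\sum_iw_i^v$, and independently give each family of size $v$ the type $i$ with probability $\lambda_v(i)=w_i^v/\sum_jw_j^v$. The sum of $\prod_B\alpha(|B|-1)!$ over the partitions of a $b$-element set is $(\alpha)_b$. Hence the type counts have distribution $\pi_{\alpha,w}$, and the two meanings of $Z_N$ agree. This representation is standard; see \cite{ercolani}.

Two properties of it will matter. By the Cauchy--Schwarz inequality, $k_{v+1}/k_v$ is nondecreasing in $v$. Also, since $\lambda_{v+1}(i)/\lambda_v(i)$ is nonincreasing in $i$, larger families are fitter:
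\begin{equation}\label{fitter}
\psi_1\geq\dots\geq\psi_n\quad\Longrightarrow\quad\sum_i\lambda_v(i)\psi_i\text{ is nondecreasing in }v.
\end{equation}

\subsection{Entropy Rate}

The entropy of a transition of the process (\ref{birth}) is the continuous function
\[ h(p,x)=-\sum_{j\neq k}p_jx_k\log(p_jx_k)-(p\cdot x)\log(p\cdot x). \]
The entropy rate $H_N(\mu,w)$ is the stationary mean of $h(p(x),x)$. We abbreviate $h(x)=h(x,x)$ and define
\[ H_\infty(\alpha,\sigma)=\int h(x)\,\nu_{\alpha,\sigma}(dx). \]
Proposition \ref{prop_limits} shows that this is the limit of $H_N(\mu,e^{\sigma/N})$ when $N\eta\to\alpha$.

\section{Entropy Rates and the Strength of Selection}

The first observation is that the transition entropy is an index of diversity.

\begin{proposition}\label{prop_concave}
The function $h(x)$ is symmetric and concave on the simplex, and strictly concave in its interior. In particular, $x'\succ x$ implies $h(x')\leq h(x)$.
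\end{proposition}
\begin{proof}
With $S=x\cdot x$ we have $h(x)=-2\sum_ix_i(1-x_i)\log x_i-S\log S$. At an interior point, the second derivative in a direction $v\neq0$ with $\sum_iv_i=0$ is
\[ \sum_iv_i^2\Big(4-\frac2{x_i}\Big)+2\sum_iv_i^2\log\frac{x_i^2}{S}-\frac{4(x\cdot v)^2}{S}. \]
The second sum is negative. The first is nonpositive, because $|v_i|\leq\frac12\|v\|_1$ and the Cauchy--Schwarz inequality give $2\sum_iv_i^2\leq\|v\|_1^2\leq\sum_iv_i^2/x_i$.
\end{proof}

We therefore study how selection moves a population in the majorization order, first for families and then for types.

\subsection{Selection as a Coalescent}

A dot denotes the derivative with respect to a parameter $t$.

\begin{theorem}\label{thm_coal}
Let $k_1(t),\dots,k_N(t)$ be positive and continuously differentiable on $[0,1]$. Suppose that, for each $t$, both $k_{v+1}/k_v$ and $g_v=\dot k_v/(vk_v)$ are nondecreasing in $v$. Put $m=\dot Z_N/(NZ_N)$.
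\begin{enumerate}
\item There are $A(1),\dots,A(N)\geq0$, continuous in $t$, such that
\begin{equation}\label{volterra}
(N-v)A(v)=k_v(m-g_v)+\sum_{u<v}A(u)k_{v-u}\qquad(1\leq v\leq N).
\end{equation}
\item Start from $P_{k(0)}$, and let any two families of sizes $u$ and $v$ merge at rate
\[ uv\big(A(u)/k_u+A(v)/k_v\big). \]
Then the partition at time $t$ has distribution $P_{k(t)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Define $A(v)$ recursively by (\ref{volterra}) for $v<N$, and set $A(N)=0$. Write the right side of (\ref{volterra}) as $k_vQ(v)$. The generating function gives
\[ MZ_M=\sum_{v\leq M}k_vZ_{M-v},\qquad \dot Z_N=\sum_{v\leq N}k_vg_vZ_{N-v}. \]
Consequently
\[ \sum_{v\leq N}Z_{N-v}k_vQ(v)=mNZ_N-\dot Z_N+\sum_{u<N}A(u)(N-u)Z_{N-u}=\sum_{u<N}Z_{N-u}k_uQ(u). \]
Thus $Q(N)=0$, which is (\ref{volterra}) for $v=N$.

The sign argument is in the spirit of Kaluza's theorem on log-convex sequences \cite{kaluza}. Suppose that $v_0<N$ is the first index with $A(v_0)<0$. Let $v_0<v\leq N$, and suppose that $A(v_0),\dots,A(v-1)$ are all negative. For fixed $u$, the ratio $k_{v-u}/k_v$ is nonincreasing in $v$, so
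\[ Q(v)\leq m-g_{v_0}+\sum_{u<v_0}A(u)\frac{k_{v_0-u}}{k_{v_0}}=Q(v_0)<0. \]
If $v<N$, this gives $A(v)<0$. By induction $Q(N)<0$, a contradiction.

(2) We verify the forward equation. The total rate out of $\Pi$ is $\sum v(N-v)A(v)/k_v$, where the sum runs over its families and $v$ is the family size. The probability flow into $\Pi$ from mergers that create a given family of size $v$, divided by $P_k(\Pi)$, is
\[ \sum_{u<v}\binom vu\frac{(u-1)!\,(v-u-1)!\,k_uk_{v-u}}{(v-1)!\,k_v}\,u(v-u)\frac{A(u)}{k_u}=\frac v{k_v}\sum_{u<v}A(u)k_{v-u}. \]
By (\ref{volterra}), the net flow into $\Pi$ is $P_k(\Pi)\sum v(g_v-m)=\dot P_k(\Pi)$.
\end{proof}

\subsection{Majorization of Type Frequencies}

Merging two families can make the type counts more even, since a common type may lose a family to a rare one. The next lemma shows that this does not happen on average if the merged family takes the fitter of the two types.

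Let $F$ be Schur-convex on the population states and let $i<j$. Let $\omega\geq0$ be a weight such that, whenever $b_i\geq b_j$, exchanging $b_i$ and $b_j$ does not increase $\omega(b)$. Then
\begin{equation}\label{swap}
\sum_{|b|=N-v}\omega(b)\big[F(b+ve_i)-F(b+ve_j)\big]\geq0.
\end{equation}
Indeed, the bracket is nonnegative when $b_i\geq b_j$ and changes sign under the exchange. This is the usual rearrangement argument \cite{hollander}. Define
\[ \Lambda_i(v)=\sum_{|b|=N-v}W(b)F(b+ve_i). \]

\begin{lemma}\label{lem_types}
We have $\Lambda_1(v)\geq\dots\geq\Lambda_n(v)$. Moreover, for every $i$ and $1\leq u\leq N$,
\begin{equation}\label{merge}
(N-u)\Lambda_i(u)-\alpha\sum_{j=1}^n\sum_{v=u+1}^Nw_j^{v-u}\Lambda_{\min(i,j)}(v)\leq0.
\end{equation}
\end{lemma}
\begin{proof}
The first claim is (\ref{swap}) with $\omega=W$. For the second, write
\[ (N-u)\Lambda_i(u)=\sum_j\sum_{|b|=N-u}b_jW(b)F(b+ue_i) \]
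and treat each $j$ separately. If $j\leq i$, then (\ref{swap}) with $\omega(b)=b_jW(b)$ shows that replacing $e_i$ by $e_j$ does not decrease the $j$th term. By (\ref{sizebias}) the result is $\alpha\sum_{v>u}w_j^{v-u}\Lambda_j(v)$, as required.

If $j>i$, then by (\ref{sizebias}) we must show that
\[ \sum_{v>u}\ \sum_{|c|=N-v}w_j^{v-u}W(c)\big[F(c+ve_i)-F(c+ue_i+(v-u)e_j)\big]\geq0. \]
Fix the coordinates of $c$ other than $i$ and $j$, and let their sum be $N-L$. The weight in front of the bracket is a positive constant times $\rho(c_i)\rho(c_j)r^{c_i}$, where $r=w_i/w_j\geq1$.

For $0\leq y<L$ put $\hat y=L-1-y$. Let $\Delta(y)$ be the change in $F$ when coordinates $i,j$ move from $(y,L-y)$ to $(y+1,L-y-1)$. Then $\Delta(\hat y)=-\Delta(y)$, and $\Delta(y)\geq0$ for $y\geq\hat y$. The bracket is the sum of $\Delta(y)$ over those $y$ with $c_i\leq y-u$ and $c_j\leq\hat y$. Put $R_r(y)=\sum_{0\leq b\leq y}\rho(b)r^b$ and $J(y)=R_r(y-u)/R_1(y)$. Summing over $c_i$ and $c_j$ gives a positive multiple of
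\[ \sum_y\Delta(y)R_r(y-u)R_1(\hat y)=\sum_{y>\hat y}\Delta(y)R_1(y)R_1(\hat y)\big[J(y)-J(\hat y)\big]. \]

It remains to see that $J$ is nondecreasing. It vanishes for $y<u$. Since $R_1(y)=(\alpha+1)_y/y!$, for $y\geq u$ we have
\[ J(y)=\frac{R_r(y-u)}{R_1(y-u)}\prod_{b=y-u+1}^y\frac b{b+\alpha}. \]
The first factor is a running weighted average of the nondecreasing sequence $r^b$, and the product increases with $y$.
\end{proof}

\begin{theorem}\label{thm_major}
Let $N\geq1$ and $\alpha>0$.
\begin{enumerate}
\item If $w'$ is steeper than $w$, there is a coupling of $a\sim\pi_{\alpha,w}$ and $a'\sim\pi_{\alpha,w'}$ with $a'\succ a$ almost surely.
\item For every $w$ and every continuous symmetric convex function $F$, the mean of $F$ under $\pi_{\alpha,w}$ is nonincreasing in $\alpha$.
\end{enumerate}
Both statements also hold for Wright's distributions $\nu_{\alpha,\sigma}$.
\end{theorem}
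\begin{proof}
(1) Put $\phi_i=\log(w'_i/w_i)$ and $w_i(t)=w_ie^{t\phi_i}$ for $0\leq t\leq1$. Both are nonincreasing in $i$. By Strassen's theorem \cite{strassen}, the coupling exists if the mean of every Schur-convex $F$ is nondecreasing in $t$. Fix $t$ and write $w$ for $w(t)$.

The weights $k_v=\alpha\sum_iw_i^v$ have $g_v=\sum_i\lambda_v(i)\phi_i$. By (\ref{fitter}), Theorem \ref{thm_coal} applies and supplies $m$ and $A$. By (\ref{sizebias}),
\begin{equation}\label{derivative}
Z_N\frac d{dt}\E F=\sum_aW(a)F(a)\sum_i(\phi_i-m)a_i=\alpha\sum_{v=1}^N\sum_i(\phi_i-m)w_i^v\Lambda_i(v).
\end{equation}

We now divide $A$ among the types. For a nonnegative sequence $B$ put
\[ \Psi_j[B](v)=m-\phi_j+\sum_{u<v}B(u)w_j^{-u}, \]
which is nondecreasing in both $j$ and $v$. We construct sequences $A=A_1\geq A_2\geq\dots\geq A_n\geq0$ such that
\[ C_l(v):=(N-v)A_l(v)-\alpha\sum_{j\geq l}w_j^v\,\Psi_j[A_l](v)\leq0\qquad(1\leq v\leq N). \]
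Equation (\ref{volterra}) says that $C_1=0$. Given $A_l$ with $l<n$, let $v_0$ be the first $v$ with $\Psi_l[A_l](v)\geq0$, or $N+1$ if there is none. Let $A_{l+1}(v)=A_l(v)$ for $v<v_0$ and $A_{l+1}(v)=0$ otherwise. For $v<v_0$,
\[ C_{l+1}(v)=C_l(v)+\alpha w_l^v\,\Psi_l[A_l](v)\leq0. \]
For $v\geq v_0$ and $j>l$,
\[ \Psi_j[A_{l+1}](v)=\Psi_j[A_l](v_0)\geq\Psi_l[A_l](v_0)\geq0, \]
so again $C_{l+1}(v)\leq0$. This completes the construction.

Set $A_{n+1}=0$. Multiply the left side of (\ref{merge}) by $A_i(u)-A_{i+1}(u)\geq0$, sum over $i$ and $u$, and add this nonpositive quantity to the right side of (\ref{derivative}). In the result, the coefficients of $\Lambda_l(v),\dots,\Lambda_n(v)$ add up to $C_l(v)$, because $\min(i,j)\geq l$ exactly when $i\geq l$ and $j\geq l$. Summation by parts gives
\[ Z_N\frac d{dt}\E F\geq\sum_v\sum_{l=2}^nC_l(v)\big[\Lambda_l(v)-\Lambda_{l-1}(v)\big]\geq0, \]
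since both factors in each term are nonpositive.

(2) Fix $w$ and let $\alpha$ decrease with $t$. Then $g_v=\dot\alpha/(\alpha v)$ is nondecreasing in $v$, so by Theorem \ref{thm_coal} the families can be made only to merge. The conditional mean $\E[F\mid\Pi]$ does not depend on $\alpha$, and it suffices to show that a merger does not decrease it.

Consider two families of sizes $u$ and $v$, and let $b$ count the types in all other families. The distribution of $b$ is a symmetric function times $\prod_iw_i^{b_i}$. By (\ref{swap}), $\psi_i=\E F(b+(u+v)e_i)$ is nonincreasing in $i$. Convexity gives
\[ \E F(b+ue_i+ve_j)\leq\frac{u\psi_i+v\psi_j}{u+v}. \]
Average over $i\sim\lambda_u$ and $j\sim\lambda_v$. By (\ref{fitter}) the result is at most $\sum_i\lambda_{u+v}(i)\psi_i$, which is the conditional mean after the merger.

For Wright's distributions, take $w=e^{\sigma/N}$ and $w'=e^{\sigma'/N}$ and let $N\to\infty$. The set $\{(x,x'):x'\succ x\}$ is compact, so a subsequential limit of the couplings is supported on it.
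\end{proof}

Thus, under Wright's distribution, a steeper landscape makes the heterozygosity, the R\'enyi entropies, and the frequency of the rarest type stochastically smaller. For the entropy rate the comparison is strict.

\begin{theorem}\label{thm_strict}
Let $\alpha>0$ and $\sigma,\sigma'\in\mathbb{R}^n$. If $\sigma'$ is steeper than $\sigma$ and $\sigma'-\sigma$ is not a constant vector, then $H_\infty(\alpha,\sigma')<H_\infty(\alpha,\sigma)$. For every $\sigma$, the function $H_\infty(\alpha,\sigma)$ is strictly increasing in $\alpha$.
\end{theorem}
\begin{proof}
The weak inequalities follow from Proposition \ref{prop_concave} and Theorem \ref{thm_major}. Add constants so that $\sigma$ and $\sigma'$ each sum to zero. They are then distinct nonincreasing vectors with $\sigma'\succ\sigma$, so $\sum_ie^{\sigma'_i}>\sum_ie^{\sigma_i}$.

Suppose that the entropy rates were equal. In the coupling of Theorem \ref{thm_major}, strict concavity would force $x$ to be a permutation of $x'$ almost surely. The symmetrizations of $e^{\sigma\cdot x}$ and $e^{\sigma'\cdot x}$ would then be proportional on the simplex. They agree at its center and differ at its vertices, a contradiction.

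As a function of $\alpha>0$, $H_\infty$ is real analytic, nondecreasing, and positive. It tends to zero as $\alpha\to0$, because $\nu_{\alpha,\sigma}$ concentrates on the vertices. Hence it is constant on no interval.
\end{proof}

\subsection{Large Populations}

We return to the process (\ref{birth}). A uniform statement requires its limit under every scaling of $\mu$ and $w$.

Let $c\in[0,1/w_1)$ be the unique number for which
\[ x_j^*=\frac{\eta}{1-cw_j} \]
is a probability vector. Then $c\,w\cdot x^*=1-\epsilon$ and $p(x^*)=x^*$, so $x^*$ is the deterministic mutation-selection balance.

We also allow infinite fitness gaps. Given $\gamma_1,\dots,\gamma_{n-1}\in[0,\infty]$, put $\sigma_i=-\sum_{j<i}\gamma_j$, and let $\sigma_1,\dots,\sigma_\ell$ be the finite entries. Then $\nu_{\alpha,\sigma}$ denotes Wright's distribution on the face spanned by the first $\ell$ types, and $H_\infty$ is defined as before. We write $\tau=x_1+\dots+x_\ell$ and $y=(x_1,\dots,x_\ell)/\tau$.

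\begin{proposition}\label{prop_limits}
Let $\mu$ and $w$ depend on $N$. Suppose that, along a sequence $N\to\infty$, we have $N\eta\to\alpha\in[0,\infty]$ and $N\log(w_i/w_{i+1})\to\gamma_i\in[0,\infty]$.
\begin{enumerate}
\item If $\alpha=0$, then $H_N(\mu,w)\to0$.
\item If $0<\alpha<\infty$, then $H_N(\mu,w)\to H_\infty(\alpha,\sigma)$.
\item If $\alpha=\infty$, then $H_N(\mu,w)-h(x^*)\to0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Expectations are stationary, so every function of the state has mean increment zero. In particular $\E p=\E x$. The partial sums $d_l=\sum_{i\leq l}(q_i-x_i)$ are nonnegative because $w$ is nonincreasing, and
\[ \E d_l=\E\sum_{i\leq l}(q_i-p_i)\leq\epsilon. \]
Hence $\E\|p-x\|_1\leq2n\epsilon$ for every landscape. In cases (1) and (2) it therefore suffices to find the limit of $\E h(x)$.

(1) The mean increment of $\sum_ia_i^2$ gives $\E[1-p\cdot x]=N\E[(x-p)\cdot x]\leq2nN\epsilon\to0$. Thus $x$ concentrates on the vertices, where $h=0$.

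(2) Write $d=d_\ell$. We first show that
\begin{equation}\label{face}
\E[1-\tau]\to0,\qquad N\E[(1-\tau)d]\to0.
\end{equation}
This is trivial if $\ell=n$. Otherwise put $r=w_\ell/w_{\ell+1}$, so that $N(1-1/r)\to\infty$. From $\tau+d\geq r\tau/(r\tau+1-\tau)$ we get $d\geq(1-1/r)\tau(1-\tau)$. Since $\E d=O(1/N)$, it follows that $\E[\tau(1-\tau)]\to0$.

Let $P=p_1+\dots+p_\ell$, so that $P-\tau=(1-\epsilon)d+\ell\eta-\epsilon\tau$. The mean increment of $(1-\tau)^2$ gives
\[ 2N\E\big[(1-\tau)\big((1-\epsilon)d+\ell\eta-\epsilon\tau\big)\big]=\E[P(1-\tau)+\tau(1-P)]\to0. \]
The only negative term on the left tends to zero, and $N\eta\to\alpha>0$. This proves (\ref{face}).

Now let $g$ be a polynomial and put $G(x)=\chi(\tau)g(y)$, where $\chi$ is smooth, vanishes near $0$, and equals $1$ near $1$. Taylor's formula gives
\begin{equation}\label{taylor}
\E\Big[N(p-x)\cdot\nabla G+\frac12\sum_{j,k}p_jx_k(\partial_j-\partial_k)^2G\Big]=O(1/N).
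\end{equation}
For $j\leq\ell$ we have, uniformly on $\tau>0$,
\[ N(p_j-x_j)=Nd\,y_j+(\tau+d)y_j\Big(\sigma_j-\sum_{i\leq\ell}\sigma_iy_i\Big)+\alpha(1-nq_j)+o(1). \]
Since $\sum_{j\leq\ell}y_j\partial_jG=\chi'(\tau)g(y)=O(1-\tau)$, the term $Nd\,y_j$ contributes $o(1)$ by (\ref{face}). The other terms are bounded, and $\tau\to1$, $q-x\to0$, $p-x\to0$ in probability. On $\tau=1$ we may replace $1-ny_j$ by $1-\ell y_j$, because $\sum_jy_j\partial_jG=0$ there.

Every subsequential limit of the law of $x$ therefore lives on the face $\tau=1$ and gives $\mathcal{L}g$ mean zero, where $U=\sum_{i\leq\ell}\sigma_iy_i$ in (\ref{generator}). So the limit is $\nu_{\alpha,\sigma}$.

(3) The mean increment of $\sum_{b=1}^{a_j}1/b$ gives $\E[p_j(N-a_j)/(a_j+1)]\leq\E[1-p_j]$. Hence
\begin{equation}\label{harmonic}
\E\,\frac{p_j}{x_j+1/N}\leq1.
\end{equation}
Put $\theta_j=cw_j\big(2-\frac{w\cdot x}{w\cdot x^*}\big)\leq2$. The inequality $1/s\geq2-s$ for $s>0$ gives
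\[ p_j\geq\theta_jx_j+\eta\geq\theta_j(x_j+1/N)+\eta-2/N. \]
Let $\kappa=1/(N\eta)\to0$ and $z_j=(x_j+1/N)/x_j^*$. Since $x_j^*\geq\eta$, we have $0\leq z_j-x_j/x_j^*\leq\kappa$. Using $cw_j=1-\eta/x_j^*$, we find
\[ \sum_jx_j^*\theta_j=2(1-\epsilon)-c\,w\cdot x=1+\eta\sum_j\Big(\frac{x_j}{x_j^*}-2\Big). \]
Multiplying (\ref{harmonic}) by $x_j^*$ and summing now yields
\[ \E\sum_j\Big(z_j+\frac{1-2\kappa}{z_j}\Big)\leq n(2+\kappa). \]
For large $N$ this gives $\E\sum_j(z_j+1/z_j)\leq n(2+\kappa)/(1-2\kappa)\to2n$. So every ratio $x_j/x_j^*$ tends to $1$ in probability. By (\ref{birth}), both $x-x^*$ and $p(x)-x^*$ tend to zero in probability, and the claim follows from uniform continuity of $h(p,x)$.
\end{proof}

We can now answer the question of the introduction.

\begin{theorem}\label{thm_uniform}
For each $n\geq2$ there is a sequence $\delta_N\to0$ such that
\[ H_N(\mu',w')\leq H_N(\mu,w)+\delta_N \]
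whenever $0<\mu'\leq\mu\leq(n-1)/n$ and $w'$ is steeper than $w$.
\end{theorem}
\begin{proof}
Otherwise there is a sequence of parameters, with $N\to\infty$, along which $H_N(\mu',w')-H_N(\mu,w)$ stays above a positive constant. Pass to a subsequence on which Proposition \ref{prop_limits} applies to both processes. Primes refer to $(\mu',w')$, so $\alpha'\leq\alpha$ and $\gamma_i'\geq\gamma_i$. If $\alpha'=0$, then $H_N(\mu',w')\to0$, a contradiction. Three cases remain.

\emph{Case $0<\alpha'\leq\alpha<\infty$.} It suffices to show $H_\infty(\alpha',\sigma')\leq H_\infty(\alpha,\sigma)$. By Theorem \ref{thm_strict}, this holds after every gap is replaced by its minimum with $K$. We claim that the truncated Wright distribution converges to $\nu_{\alpha,\sigma}$ as $K\to\infty$, and likewise with primes. For large $K$ the first $\ell$ entries of $\sigma$ are unchanged, and the others contribute a factor between $e^{-nK(1-\tau)}$ and $e^{-K(1-\tau)}$ to the density. This forces $\tau\to1$. Given $\tau$, the vector $y$ has Wright's distribution with fitnesses $\tau\sigma_1,\dots,\tau\sigma_\ell$. The claim follows.

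\emph{Case $0<\alpha'<\infty=\alpha$.} Let $u$ be the center of the face spanned by the first $\ell'$ types. By Proposition \ref{prop_concave}, $H_\infty(\alpha',\sigma')\leq h(u)$. For $j\leq\ell'$ we have $1-w_j/w_1=O(1/N)$, so
\[ 0\leq x_1^*-x_j^*\leq\frac1{x_j^*}-\frac1{x_1^*}\leq\frac{1-w_j/w_1}{\eta}\to0. \]
Every limit point of $x^*$ thus has all entries at most $1/\ell'$, and is majorized by $u$. Hence $\liminf H_N(\mu,w)\geq h(u)$.

\emph{Case $\alpha'=\alpha=\infty$.} It suffices to show $x'^*\succ x^*$. We have
\[ \frac1{x_j'^*}-\frac1{x_j^*}=\Big(\frac1{\eta'}-\frac1\eta\Big)-w_j\Big(\frac{c'w_j'}{\eta'w_j}-\frac c\eta\Big). \]
The first bracket is nonnegative, while $w_j$ and the second bracket are nonincreasing in $j$. If the right side is negative at $j$, it is therefore negative at all smaller indices. So the indices with $x_j'^*>x_j^*$ form an initial segment. Both vectors are nonincreasing with sum $1$, which gives $x'^*\succ x^*$.
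\end{proof}

\section{Examples and Applications}

\subsection{Example: Selection Can Raise the Entropy Rate}

The error in Theorem \ref{thm_uniform} is necessary. In particular, the two-type behavior reported in \cite{harper14} has exceptions at high mutation probabilities.

\begin{proposition}\label{prop_counter}
Let $n=2$. For every sufficiently large $N$ there are $\mu<1/2$ and $r>1$ such that $H_N(\mu,(r,1))>H_N(\mu,(1,1))$.
\end{proposition}
\begin{proof}
Let $a$ count the first type, and put $x=a/N$, $\delta=1-2\mu$, and $\xi_a=q_1-1/2$. Then $p_1=1/2+\delta\xi_a$, and the stationary distribution $s$ satisfies
\[ \frac{s_{a+1}}{s_a}=\frac{N-a}{a+1}\cdot\frac{1+2\delta\xi_a}{1-2\delta\xi_{a+1}}. \]
At $\delta=0$ the process does not depend on $r$, and $a$ is binomial with parameters $N$ and $1/2$. The transition entropy is then $\log2+\frac12B(x)$, where $B$ is the binary entropy. Differentiating at $\delta=0$ gives
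\[ \partial_\delta H_N=\operatorname{Cov}\Big(\sum_{b<a}(\xi_b+\xi_{b+1}),\,B(x)\Big)+\E\big[\xi_a\big(x\log x-(1-x)\log(1-x)\big)\big]. \]

Put $y=x-1/2$. For $r=1$ we have $\xi_a=y$, and the sum is $Ny^2-N/4$. Also $B(x)=\log2-2y^2+O(y^4)$, and the factor multiplying $\xi_a$ is $2(1-\log2)y+O(|y|^3)$. The binomial moments give
\[ \partial_\delta H_N=\frac{1-2\log2}{4N}+O(N^{-2}). \]
As $r\to\infty$, the sum tends to $a-1+\mathbf{1}_{a=0}$, and by symmetry the derivative tends to $-2^{-N}\E B(x)$. For large $N$ this exceeds the neutral derivative. Now take $r$ large and then $\delta>0$ small.
\end{proof}

\subsection{Example: Unequal Fitness Is Not Enough}

Classical majorization theorems, for multinomial vectors \cite{rinott} and for independent counts \cite{shanthikumar}, order the parameters by majorization as well. That order cannot replace steepness in Theorem \ref{thm_uniform}. The landscape $(4,4,1)$ majorizes $(4,3,2)$. Yet when $N\eta\to\alpha\in(0,\infty)$, Proposition \ref{prop_limits} gives a positive limiting entropy rate for the first ($\ell=2$) and zero for the second ($\ell=1$).

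\subsection{Application: Infinitely Many Alleles}

The comparison of families needs no symmetry of mutation. Let $D$ be a Dirichlet process with total mass $\theta>0$ and nonatomic base distribution $\lambda$, and let $f$ be a bounded measurable fitness function. The equilibrium of the infinite-alleles diffusion with genic selection of strength $\gamma$ is the law of $D$ reweighted by $\exp(\gamma\int f\,dD)$ \cite{ek94}.

\begin{corollary}
Let $0<\theta'\leq\theta$ and $\gamma'\geq\gamma\geq0$. Equilibrium samples of any size $M$ can be coupled so that the allelic partition for $(\theta',\gamma')$ is obtained by merging blocks of the allelic partition for $(\theta,\gamma)$.
\end{corollary}
\begin{proof}
Sample $\xi_1,\dots,\xi_N$ from $D$ and reweight by $\exp(\gamma\sum_if(\xi_i)/N)$. Before reweighting, the partition has the Ewens distribution and its blocks carry independent alleles of law $\lambda$. After reweighting it therefore has distribution $P_k$, where $k_v=\theta e^{\psi(\gamma v/N)}$ and $\psi(s)=\log\int e^{sf}d\lambda$.

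Along the segment from $(\theta,\gamma)$ to $(\theta',\gamma')$ we have
\[ g_v=\frac{\dot\theta}{\theta v}+\frac{\dot\gamma}N\,\psi'(\gamma v/N). \]
Since $\psi$ is convex, Theorem \ref{thm_coal} applies. Restrict its coupling to the first $M$ individuals and let $N\to\infty$ along a subsequence. The marginals have the required limits because $\sum_if(\xi_i)/N\to\int f\,dD$ boundedly and almost surely.
\end{proof}

For fixed $\theta$, a test that rejects neutrality when the sample homozygosity exceeds a threshold, or when the number of alleles falls below one, thus has power nondecreasing in $\gamma$.

\subsection{Application: Coordination Games}

The comparison with neutrality extends to some frequency-dependent landscapes.

\begin{corollary}
Let $\Gamma$ be a symmetric game matrix with $v^T\Gamma v\geq0$ whenever $\sum_iv_i=0$. Consider the Fermi incentive $\varphi_i(x)=x_ie^{\beta(\Gamma x)_i}$, with $N\eta\to\alpha\in(0,\infty)$ and $N\beta\to\gamma\in[0,\infty)$. Its entropy rate converges to a limit that is at most the neutral value $H_\infty(\alpha,0)$.
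\end{corollary}
\begin{proof}
Put $U(x)=\gamma x^T\Gamma x/2$. Then $N(p-x)$ converges uniformly to the drift in (\ref{generator}) with $\ell=n$. By (\ref{taylor}), the entropy rate converges to the mean of $h$ under the density proportional to $e^U\prod_ix_i^{\alpha-1}$.

On the simplex, $U(x)=\frac12\|Bx\|_2^2+b\cdot x$ for some matrix $B$ and vector $b$. Thus $e^{U(x)}=\E e^{(B^T\zeta+b)\cdot x}$ for a standard Gaussian vector $\zeta$. The limiting distribution is therefore a mixture of distributions $\nu_{\alpha,\sigma}$. Every $\sigma$ is steeper than $0$, so Theorem \ref{thm_strict} applies.
\end{proof}

\section{Discussion}

For uniform mutation with $\mu\leq(n-1)/n$, the entropy rate of a large population responds monotonically to mutation and to frequency-independent selection, however these scale with the population size. This supports the suggestion in \cite{harper14} that entropy rates could be used to test neutrality. Within this model, an entropy rate that exceeds the neutral value by more than $\delta_N$ rules out every constant landscape at that mutation probability.

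Theorems \ref{thm_coal} and \ref{thm_major} are exact for every $N$ and also apply outside biology. With $\alpha=1$ and $w_i=e^{-\beta E_i}$, the distributions $\pi_{\alpha,w}$ and $P_k$ describe the occupation numbers and permutation cycles of an ideal Bose gas with energy levels $E_1,\dots,E_n$ \cite{ercolani}. As the gas cools, its occupation numbers increase stochastically in the majorization order, and its cycles can be coupled so that they only merge.

Two questions remain. Our compactness argument gives no rate of decay for $\delta_N$. We also do not know whether the comparison in the mutation rate, part (2) of Theorem \ref{thm_major}, extends from symmetric convex functions to all Schur-convex functions.

\begin{thebibliography}{99}

\bibitem{berestycki} N. Berestycki and J. Pitman. Gibbs distributions for random partitions generated by a fragmentation process. \emph{J. Stat. Phys.} 127, 2007.

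\bibitem{braha} D. Braha and M. A. M. de Aguiar. Selection mechanisms, stationary distributions, and reversibility in multiallelic Moran models. arXiv:2607.06732.

\bibitem{buffet} E. Buffet and J. V. Pul\'e. On Lushnikov's model of gelation. \emph{J. Stat. Phys.} 58, 1990.

\bibitem{dgp} A. Depperschmidt, A. Greven, and P. Pfaffelhuber. Tree-valued Fleming--Viot dynamics with mutation and selection. \emph{Ann. Appl. Probab.} 22, 2012.

\bibitem{ercolani} N. M. Ercolani, S. Jansen, and D. Ueltschi. Random partitions in statistical mechanics. arXiv:1401.1442.

\bibitem{ek} S. N. Ethier and T. G. Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.

\bibitem{ek94} S. N. Ethier and T. G. Kurtz. Convergence to Fleming--Viot processes in the weak atomic topology. \emph{Stochastic Process. Appl.} 54, 1994.

\bibitem{granovsky} B. L. Granovsky and A. V. Kryvoshaev. Coagulation processes with Gibbsian time evolution. arXiv:1008.1027.

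\bibitem{grieshammer} M. Grieshammer. Genealogical distance under selection. arXiv:1804.07917.

\bibitem{harper13} M. Harper. The inherent randomness of evolving populations. arXiv:1303.1890.

\bibitem{harper14} M. Harper. Entropy rates of the multidimensional Moran processes and generalizations. arXiv:1401.2713.

\bibitem{hollander} M. Hollander, F. Proschan, and J. Sethuraman. Functions decreasing in transposition and their applications in ranking problems. \emph{Ann. Statist.} 5, 1977.

\bibitem{huillet} T. E. Huillet. Random evolutionary dynamics driven by fitness and house-of-cards mutations. Sampling formulae. arXiv:1705.00330.

\bibitem{kaj} I. Kaj, C. F. Mugal, and R. M\"uller. A Wright--Fisher graph model and the impact of directional selection on genetic variation. arXiv:2302.07542.

\bibitem{kaluza} T. Kaluza. \"Uber die Koeffizienten reziproker Potenzreihen. \emph{Math. Z.} 28, 1928.

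\bibitem{lushnikov} A. A. Lushnikov. Coagulation in finite systems. \emph{J. Colloid Interface Sci.} 65, 1978.

\bibitem{marshall} A. W. Marshall, I. Olkin, and B. C. Arnold. \emph{Inequalities: Theory of Majorization and Its Applications}. Second edition, Springer, 2011.

\bibitem{mcvean} G. A. T. McVean and B. Charlesworth. A population genetic model for the evolution of synonymous codon usage: patterns and predictions. \emph{Genet. Res.} 74, 1999.

\bibitem{rinott} Y. Rinott. Multivariate majorization and rearrangement inequalities with some applications to probability and statistics. \emph{Israel J. Math.} 15, 1973.

\bibitem{shanthikumar} J. G. Shanthikumar. Stochastic majorization of random variables with proportional equilibrium rates. \emph{Adv. Appl. Probab.} 19, 1987.

\bibitem{shiga} T. Shiga. Diffusion processes in population genetics. \emph{J. Math. Kyoto Univ.} 21, 1981.

\bibitem{strassen} V. Strassen. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.} 36, 1965.

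\bibitem{vogl} C. Vogl and L. C. Mikula. A nearly-neutral biallelic Moran model with biased mutation and linear and quadratic selection. arXiv:2003.10266.

\end{thebibliography}

\end{document}
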